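\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dv}{\operatorname{div}}

\title{Distributed adaptive sampling: sites, rounds and labels\\
in logistic regression with Gaussian data pools}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated sequential estimation, each site uses its own data to decide which subject to label next. Adaptive sampling can reduce the number of labels exponentially, and $M$ sites can share the work. We determine how far these two savings can be combined. The model is logistic regression with a large number $p$ of standard Gaussian covariates and a coefficient vector whose length is within a factor of two of a known $B\ge1$. The goal is a confidence set of small radius $d$ for the direction of this vector. The data pools have total size polynomial in $p$, and each holds at least a constant times $p/d^3$ subjects. The sites sample adaptively in $R$ rounds, within preassigned budgets, and may exchange any information between rounds. We prove that, up to constant factors and rounding, the minimal parallel labelling time is
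\[
pR\log\Big(1+\frac{Q^{1/R}-1}{M}\Big)+\frac{p}{MB^2d^2},
\qquad Q=\max\Big\{\frac1d,\frac1{Bd^2}\Big\}.
\]
In particular, isolated sites that label at most $p$ subjects each do no better in order than random sampling. When $d\ge1/B$, as many as $d^{-1/2}$ isolated sites are no faster in order than one. The lower bound covers all sampling rules, and rests on an anti-concentration inequality for Gaussian measures on polyhedra.
\end{abstract}

\noindent{Keywords:}
Active learning; Adaptive sampling; Communication rounds; Federated learning; Fixed-size confidence set

\section{Introduction}

Hospitals and other data sites often hold many covariate records, and can afford to obtain or process the response for only a few of them. \citet{WZC} proposed a sequential method for this situation. Each site recruits informative subjects from its own pool and stops by its own rule, and the results are combined once, at the end, into a confidence set of prescribed size. The method aims at two savings: adaptive recruitment lowers the number of observations, and running the sites simultaneously divides the work. Their theory, like the single-site theory of \citet{CM}, keeps the model and the number of sites fixed while the confidence set shrinks. It leaves open whether the two savings are compatible. A site that works alone has to find out for itself which subjects are informative, and every other site repeats that effort.

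For a single learner, the value of adaptive sampling is well understood. With Gaussian covariates and noiseless labels, locating the separating direction to within $d$ takes order $p/d$ random labels and order $p\log(1/d)$ adaptive ones \citep{KMT,Long,BBZ,BL}. Under logistic noise with signal strength $B$, \citet{HM} found the cost of random sampling up to logarithmic factors. \citet{CL} recently obtained exact high-dimensional limits for two-stage selection at one site.

Less is known for several sites. \citet{ABDL} parallelize the search for informative subjects while keeping a shared model up to date. Local and coordinated selection have been compared experimentally by \citet{Ahn}, \citet{Kim} and \citet{MW}. For identifying the best arm of a bandit, a single exchange already gives a speed-up of about $\sqrt M$, and the effect of further rounds is known \citep{Hillel,TZZ}. We know of no corresponding result for pool-based logistic regression or linear classification. The usual lower bound counts one bit per label and cannot tell isolated sites from communicating ones.

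In this paper, we find the trade-off among sites, rounds and labels, up to constant factors and rounding, for Gaussian pools of polynomial size in high dimension. Roughly, a round in which site $j$ labels $n_j$ subjects multiplies the equivalent number of randomly sampled observations by at most $1+\sum_j(e^{\kappa n_j/p}-1)$, for a constant $\kappa$. The corresponding factor for one site with all the labels is $\exp(\kappa\sum_jn_j/p)$. Thus gains compound within a site and across rounds, but only add across sites. The main contribution is this lower bound. A procedure built on the margin-based idea of \citet{BBZ} matches it when the pools are large enough.

The obstacle is specific to data collected beforehand. In the noiseless model, up to $p$ isolated sites achieve a linear speed-up if they may construct their own covariate vectors. Other separations between these two kinds of sampling, for a single learner, are given by \citet{WD}. We state the results in Section~\ref{sec:main}, work out their consequences in Section~\ref{sec:ex}, and give the proofs in the Appendix.

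\section{Federated adaptive sampling}\label{sec:main}

Site $j=1,\dots,M$ holds a pool of $K_j$ subjects, and the pools are disjoint. Subject $i$ has covariates $X_i\in\mathbb R^p$ and a response $Y_i\in\{-1,1\}$ that is seen only if the subject is labelled. Given the covariates, the responses are independent, with
\begin{equation}\label{model}
P(Y_i=1\mid X_i)=\mu(X_i^\top\beta),\qquad \mu(t)=1/(1+e^{-t}).
\end{equation}
We assume $B/2\le\|\beta\|\le2B$ for a known $B\ge1$. The parameter of interest is the direction $\theta=\beta/\|\beta\|$, which determines the optimal classifier and the ranking of subjects by risk. We also allow $B=\infty$, which means $Y_i=\sign(X_i^\top\theta)$.

A \emph{procedure} has $R$ rounds and nonnegative integer budgets $n_{jr}$, fixed in advance. In round $r$, site $j$ labels new subjects from its pool one at a time, and stops after at most $n_{jr}$ of them. Each decision may depend on the covariates at all sites, a shared random seed, all labels from earlier rounds, and the labels that this site has obtained in the current round. After round $R$, all the data are used to form a unit vector $\hat\theta$. The confidence set consists of the unit vectors within distance $d$ of $\hat\theta$, and its \emph{coverage} is $\inf_\beta P(\|\hat\theta-\theta\|\le d)$. The total budget and the \emph{parallel labelling time} are
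\[
N=\sum_{r=1}^R\sum_{j=1}^Mn_{jr},\qquad T=\sum_{r=1}^R\max_jn_{jr}.
\]

\begin{remark}
The recruitment and stopping rules of \citet{WZC}, truncated at the budgets, belong to the case $R=1$. The budgets have to be caps, and not bounds on expected sample sizes. Otherwise one randomly chosen site could do all the work while each site had a small expected load.
\end{remark}

Fix $A\ge1$. We use the following conditions.
\begin{description}
\item[(A1)] The $X_i$ are independent $N(0,I_p)$ vectors, $\sum_jK_j\le p^A$, $p\ge p_0$ and $p^{-A}\le d\le d_0$.
\item[(A2)] $K_j\ge C_*p/d^3$ for every $j$.
\end{description}
Here $p_0$, $C_*$ and $1/d_0$ are sufficiently large constants. These and all other constants depend only on $A$ unless stated otherwise. Put
\[
Q(\varepsilon)=\max\{1/\varepsilon,\ 1/(B\varepsilon^2)\},\qquad Q=Q(d).
\]

\subsection{A lower bound for all sampling strategies}

For $\kappa>0$, define
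\begin{equation}\label{Lambda}
G_r(\kappa)=\sum_{j=1}^M\big(e^{\kappa n_{jr}/p}-1\big),\qquad
\Lambda_\kappa=\prod_{r=1}^R\{1+G_r(\kappa)\}.
\end{equation}

\begin{theorem}\label{lower}
Assume (A1). There is a constant $\kappa$ such that, for all $M$, $R$ and $B\in[1,\infty]$, every procedure with coverage at least $1/2$ satisfies
\[
\Lambda_\kappa\ge Q\qquad\text{and}\qquad \kappa N\ge\frac{p}{B^2d^2}.
\]
\end{theorem}

The proof is in Appendices A and B. Its idea is that the combined data are precise only if about $p$ labelled subjects lie very close to the true boundary. We show that a site cannot hit a thin band around the boundary more often than its own, much coarser, knowledge of $\theta$ allows. The budgets may differ arbitrarily among sites and rounds.

\begin{remark}
Theorem~\ref{lower} remains true if the sites have additional covariates with their own unknown coefficients, since those coefficients may be zero.
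\end{remark}

\subsection{An adaptive sampling strategy}\label{sec:alg}

For a unit vector $u$ and $w\in\{1,4^{-1},4^{-2},\dots\}$, the \emph{design with centre $u$ and width $w$} is $N(0,I_p-(1-w^2)uu^\top)$. A site draws from it by inspecting fresh subjects and recruiting each with probability $\exp\{-(w^{-2}-1)(u^\top X)^2/2\}$. The acceptance rate is $w$. Call the design \emph{valid} if $w=1$ or $\|u-\theta\|\le w$.

\begin{lemma}\label{fit}
There is a constant $C_0$ with the following property. Let $p\ge p_0$, $w\ge1/B$ and $p^{-A}\le\varepsilon\le w$. Given $k\ge C_0pwQ(\varepsilon)$ independent observations from valid designs of width $w$, possibly with different centres, least squares over a finite grid estimates $\theta$ to within $\varepsilon$ with probability at least $1-e^{-p}$.
\end{lemma}

If $R>\log Q$, we first replace $R$ by $\lfloor\log Q\rfloor$. Let $w_0$ be the smallest width that is at least $\max(d,1/B)$. For a large constant $L$, put
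\[
n=\Big\lceil Lp\log\Big(1+\frac{Q^{1/R}-1}{M}\Big)\Big\rceil,\quad
k_0=\lceil4C_0p\rceil,\quad
\ell_1=\Big\lfloor\frac n{2k_0}\Big\rfloor,\quad
\ell_2=\Big\lfloor\log_4\frac{Mn}{2C_0p}\Big\rfloor .
\]
Start with width 1. Each round has three steps.
\begin{enumerate}
\item Each site does the following $\ell_1$ times, or until its width is $w_0$. It labels $k_0$ subjects from its current design, takes their estimate as its new centre, and divides its width by 4. All sites end with the same width $w'$, but with different centres.
\item Each site labels $\lceil n/2\rceil$ subjects from its resulting design. In the last round, it labels $\lceil4C_0p/(MB^2d^2)\rceil$ more.
\item The observations of Step 2 are pooled. Before the last round, Lemma~\ref{fit} is applied with $\varepsilon=\max(w_0,4^{-\ell_2}w')$, and all sites adopt the estimate as centre and $\varepsilon$ as width. In the last round, it is applied with $\varepsilon=d$ to give $\hat\theta$.
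\end{enumerate}
Define
\begin{equation}\label{Psi}
\Psi=pR\log\Big(1+\frac{Q^{1/R}-1}{M}\Big)+\frac p{MB^2d^2}.
\end{equation}

\begin{theorem}\label{upper}
Assume (A1) and (A2). This procedure has coverage at least $1-e^{-p/5}$, and $T\le C\{\Psi+\min(R,\log Q)\}$.
\end{theorem}

\subsection{The minimal labelling time}

Let $T^*$ be the smallest $T$ among all procedures with $M$ sites, $R$ rounds and coverage at least $1-\alpha$.

\begin{theorem}\label{minimax}
Assume (A1) and (A2), and let $e^{-p/5}\le\alpha\le1/2$. There are constants $c,C>0$ such that, for all $M$, $R$ and $B\in[1,\infty]$,
\[
c\,\Psi\le T^*\le C\{\Psi+\min(R,\log Q)\}.
\]
In particular, $T^*\asymp\Psi$ if $M\le p$, and $T^*\asymp1+\Psi$ if $R=1$.
\end{theorem}

The term $\min(R,\log Q)$ comes only from rounding the budgets up to integers. The next result shows that Theorem~\ref{lower} fails if the sites are not restricted to their pools.

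\begin{proposition}\label{synth}
Let $B=\infty$ and $d\le1/2$, and suppose that a site may ask for $\sign(x^\top\theta)$ at any $x\in\mathbb R^p$. Then coverage $1-\alpha$ is attainable with $R=1$ and $T\le C_\alpha\lceil p/M\rceil\log(1/d)$, where $C_\alpha$ depends only on $\alpha$.
\end{proposition}

\section{Illustrations}\label{sec:ex}

Throughout this section, the assumptions of Theorem~\ref{minimax} are in force.

\subsection{Sites that do not communicate}

By Lemma~\ref{fit} with $w=1$, order $pQ$ randomly sampled labels are enough. Now let $R=1$ and suppose that no site labels more than $p$ subjects. Then $\Lambda_\kappa\le1+e^\kappa N/p$, and Theorem~\ref{lower} gives $N\ge cpQ$. Hence no selection rule, whether based on optimal design or on anything else, improves on random sampling by more than a constant factor at such sites.

For larger sites and $d\ge1/B$, Theorem~\ref{minimax} gives
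\[
T^*\asymp1+p\log\{1+1/(Md)\}.
\]
If $M\le d^{-1/2}$, this is of order $p\log(1/d)$, the time that one site needs alone. If $M\ge1/d$, then $MT^*$ is at least of order $p/d$, the cost of random sampling. So in the first range the saving from distribution is lost, and in the second the saving from adaptivity is lost.

\subsection{The number of rounds}

Table~\ref{tab} lists the main cases of \eqref{Psi} for $d\ge1/B$ and $2\le M\le p$. Put $x=\log(1/d)/R$. The loss relative to a linear speed-up is
\[
\frac{MT^*}{p\log(1/d)}\asymp\frac Mx\log\Big(1+\frac{e^x-1}M\Big).
\]
This has order $(e^x-1)/x$ if $e^x\le M$, and order at least $M/\log M$ otherwise. Therefore, as $M\to\infty$, a linear speed-up is possible if and only if $R$ is at least of order $\log(1/d)$.

\begin{table}[h]
\caption{Order of the minimal labelling time for $d\ge1/B$ and $2\le M\le p$.}\label{tab}
\begin{center}
\begin{tabular}{lll}
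Range & Order of $T^*$ & Interpretation\\ \hline
$R\le\log(1/d)/(2\log M)$ & $p\log(1/d)$ & no speed-up\\
$R\ge\log(1/d)/\log M$ & $pR(d^{-1/R}-1)/M$ & loss does not depend on $M$\\
$R\ge\log(1/d)$ & $p\log(1/d)/M$ & linear speed-up
\end{tabular}
\end{center}
\end{table}

\section{Discussion and conclusion}

For large Gaussian pools of polynomial size, formula \eqref{Psi} describes how adaptive sampling and distributed sampling interact. When the signal is strong, a federation that combines its results only once cannot keep both savings, while logarithmically many exchanges restore them. This is consistent with the gains reported by \citet{WZC}, which concern a fixed model and sites that recruit far more subjects than there are covariates.

The results have several limits. We have not determined the constants, which depend on the exponent $A$, and we do not know how large the pools must be before the speed-up of Proposition~\ref{synth} appears. The procedure in Section~\ref{sec:alg} serves to show that the lower bound has the right order. It uses $B$, searches a grid of exponential size, and pools labelled records between rounds. Restrictions on computation or on the messages leave the lower bound intact, and whether it can still be attained under them is open.

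\section*{Appendix}
\section*{Proofs of main results}

Below, $c$ and $C$ are positive constants that may change from line to line, $p$ is large, and $Z$ is a standard normal vector. We use four standard facts.
\begin{description}
\item[(F1)] Let a $k\times p$ matrix, $k\le p$, have independent $N(0,1/p)$ entries. Each of the events $s_{\max}>1+\sqrt{k/p}+t$ and $s_{\min}<1-\sqrt{k/p}-t$ for its singular values has probability at most $e^{-pt^2/2}$. A function of the matrix that is 1-Lipschitz in the Frobenius norm exceeds its median by $t$ with at most the same probability \citep{DS}. The vector of singular values is 1-Lipschitz in this norm \citep{Mirsky}.
\item[(F2)] $P(|v_i^\top Z|\le t_i\text{ for all }i)\ge\prod_iP(|v_i^\top Z|\le t_i)$ for any vectors $v_i$ \citep{Sidak}.
\item[(F3)] In $\mathbb R^k$, $P(\|Z-v\|\le t\sqrt k)\le(\sqrt e\,t)^k$ for every $v$. This is the maximal density times a bound on the volume of the ball.
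\item[(F4)] For a smooth, compactly supported vector field $W$ with Jacobian $\nabla W$, put $\dv^*W(\phi)=\phi^\top W(\phi)-\dv W(\phi)$. Under the standard Gaussian law, for locally Lipschitz $F$,
\[
E(W^\top\nabla F)=E(F\dv^*W),\qquad E(\dv^*W)^2=E\|W\|^2+E\tr\{(\nabla W)^2\}.
\]
Both follow by integration by parts \citep[Section 1.3]{Nualart}.
\end{description}

\subsection*{A. Geometry of the pool and of the posterior}

Put $x_i=X_i/\sqrt p$ and $b=\lfloor p/\{120(A+2)\}\rfloor$. For a set $J$ of subjects, let $x_J$ be the matrix with rows $x_i^\top$, $i\in J$. Call the set of all subjects \emph{regular} if $\|x_i\|\le2$ for all $i$ and, whenever $1\le|J|\le3b$, all singular values of $x_J$ lie in $[p^{-1/8},p^{1/8}]$ and at most $p^{1/4}$ of them are below $1/2$.

\begin{lemma}\label{regular}
A set of at most $p^{2A+3}$ subjects with independent $N(0,I_p)$ covariates is regular with probability $1-o(1)$.
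\end{lemma}

\begin{proof}
The bound on $\|x_i\|$ follows from (F1) with $k=1$. There are at most $p^{3b(2A+3)}\le p^{p/20}$ sets $J$. For each of them, (F1) gives $P(s_{\max}>p^{1/8})\le\exp(-cp^{5/4})$.

Take a $p^{-1/4}$-net of the unit sphere in $\mathbb R^{|J|}$ with at most $p^{3b}$ points. If $s_{\max}\le p^{1/8}$ and $s_{\min}<p^{-1/8}$, some net point $v$ has $\|x_J^\top v\|\le2p^{-1/8}$. By (F3), the probability of this for some $J$ and $v$ is at most $p^{3b(2A+4)}(4p^{-1/8})^p\le p^{p/20}(4p^{-1/8})^p=o(1)$.

Finally, the function $\{\sum_l(3/4-s_l)_+^2\}^{1/2}$ of the singular values $s_l$ is 1-Lipschitz and has median zero, by (F1). If more than $p^{1/4}$ singular values are below $1/2$, it exceeds $p^{1/8}/4$. This has probability at most $\exp(-p^{5/4}/32)$. A union bound completes the proof.
\end{proof}

For the rest of Appendix A, fix a regular set of subjects and affine functions $m_i(\phi)$ on $\mathbb R^p$ with gradients $x_i$. We call them \emph{margins}. A \emph{cell} of a set $S$ of subjects is a nonempty open polyhedron obtained by fixing the sign of each $m_i$, $i\in S$. Let $\gamma=N(0,I_p)$. On a cell, define
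\[
H_S(\phi)=I_p+\sum_{i\in S}\frac{x_ix_i^\top}{m_i^2},\qquad
\rho_S(\phi)=\max\Big\{\rho\in(0,1]:\sum_{i\in S}g\Big(\frac{|m_i|}\rho\Big)\le b\Big\},
\]
where $g(t)=\min(t^{-1/2},t^{-2})$. Roughly, $\rho_S$ is the width of the band that holds the $b$ smallest margins. The function $g$ is decreasing, and
\begin{equation}\label{g}
g(t)\ge\min(1,t^{-2}),\qquad g(\lambda t)\le\lambda^{-1/2}g(t)\quad(\lambda\ge1),\qquad\int_0^\infty g=3.
\end{equation}
We also use the following \emph{scaling property}, which is immediate from the definition. If $c_1\le1\le c_2$ and each margin is multiplied by a factor in $[c_1,c_2]$, then so is $\rho_S$.

The next lemma is the main tool. The matrix $H_S$ defines the Dikin ellipsoid of interior point methods \citep{KN}. The Frobenius bound in the proof is the strong self-concordance of the logarithmic barrier \citep{LLV}, and bounding a density by integration by parts is a device of Malliavin calculus \citep{Nualart}.

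\begin{lemma}\label{anti}
Let $\phi$ have the law $\gamma$ conditioned on a cell of $S$. Let $\ell$ be an affine function with gradient $x\ne0$, and put $a=x^\top H_S^{-1}x$. Let $\delta$ be a positive constant times $\rho_{S'}$ for some $S'\subset S$. Then, for all $s,L>0$,
\[
P(|\ell|\le s\delta,\ \delta^2\le La)\le4s\,\{E\min(\delta^2/a,L)\}^{1/2}.
\]
\end{lemma}

\begin{proof}
Write $H=H_S$, and put
\[
U=\frac{H^{-1}x}{\sqrt a},\qquad\tau_i=\frac{x_i^\top U}{m_i},\qquad
D=\sum_{i\in S}\tau_i\frac{x_ix_i^\top}{m_i^2},\qquad\tilde D=H^{-1/2}DH^{-1/2}.
\]
The vector $v=H^{1/2}U$ has length one, so $\|U\|^2+\sum_i\tau_i^2=1$. Differentiation gives $\nabla(H^{-1}x)=2\sqrt a\,H^{-1}D$ and $\nabla a=2aDU$. Hence
\begin{equation}\label{DU}
H^{1/2}(\nabla U)H^{-1/2}=(2I_p-vv^\top)\tilde D,\qquad
|U^\top\nabla\log\sqrt a\,|=\Big|\sum_i\tau_i^3\Big|\le1.
\end{equation}
The matrix $\Pi$ with entries $x_i^\top H^{-1}x_l/(m_im_l)$ has eigenvalues in $[0,1]$, so $\sum_l\Pi_{il}^2\le1$. Therefore $\|\tilde D\|_F^2=\sum_{i,l}\tau_i\tau_l\Pi_{il}^2\le\sum_i\tau_i^2$. With \eqref{DU}, this gives
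\begin{equation}\label{DU2}
\|U\|^2+\tr\{(\nabla U)^2\}\le4,\qquad\|H^{1/2}(\nabla U)U\|\le2.
\end{equation}

We next remove the boundary of the cell. The function $h=(1+\|\phi\|^2)^{1/2}+\sum_{i\in S}(1+\log^2|m_i|)^{1/2}$ has compact sublevel sets in the cell, and $\|H^{-1/2}\nabla h\|\le1+|S|$. Composing $h/k$ with a fixed smooth cutoff gives compactly supported functions $0\le\chi_k\le1$ with $\chi_k\to1$ pointwise and $\eta_k=\sup\|H^{-1/2}\nabla\chi_k\|\to0$. By (F4) and \eqref{DU2},
\begin{align*}
E\{\dv^*(\chi_kU)\}^2
&=E\big[\chi_k^2\|U\|^2+\chi_k^2\tr\{(\nabla U)^2\}+2\chi_k\nabla\chi_k^\top(\nabla U)U+(U^\top\nabla\chi_k)^2\big]\\
&\le(2+\eta_k)^2 .
\end{align*}
Thus, if $F$ is locally Lipschitz and both $F$ and $U^\top\nabla F$ are bounded, the Cauchy--Schwarz inequality and dominated convergence give
\begin{equation}\label{ibp}
E(U^\top\nabla F)\le2(EF^2)^{1/2}.
\end{equation}

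Let $\tilde\delta=\min(\delta,\sqrt{La})$. The scaling property gives $|U^\top\nabla\log\delta|\le\max_i|\tau_i|\le1$ almost everywhere. By \eqref{DU}, the same bound of 1 holds for $\tilde\delta$. Take
\[
F=a^{-1/2}\max\{-s\tilde\delta,\min(\ell,s\tilde\delta)\}.
\]
Since $U^\top\nabla\ell=\sqrt a$, we have $|U^\top\nabla F-1\{|\ell|\le s\tilde\delta\}|\le2|F|$ almost everywhere. Also $F^2\le s^2\min(\delta^2/a,L)$. Now \eqref{ibp} gives $P(|\ell|\le s\tilde\delta)\le4(EF^2)^{1/2}$, which proves the lemma.
\end{proof}

The restriction to a pool enters through the following deterministic bound.

\begin{lemma}\label{block}
Suppose that $0<\delta\le1$ and $\sum_{i\in S}\min(1,\delta^2/m_i^2)\le2b$. Let $J_0$ be an ordered set of $b$ subjects outside $S$, with all margins in $S\cup J_0$ nonzero. For $t\in J_0$, let $S(t)$ consist of $S$ and the predecessors of $t$, and put $a_t=x_t^\top H_{S(t)}^{-1}x_t$. Then $\sum_{t\in J_0}\delta^2/a_t\le45b$.
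\end{lemma}

\begin{proof}
Let $J_1=\{i\in S:|m_i|\le\delta\}$ and $J=J_0\cup J_1$, so that $|J|\le3b$. Put $W=\sum_{i\in S\setminus J_1}(\delta^2/m_i^2)x_ix_i^\top$. Its weights lie in $[0,1]$ and sum to at most $2b$, so they form a convex combination of indicators of sets of size at most $2b$. Regularity gives $\|W\|\le p^{1/4}$ and $\tr W\le8b$.

Let $v_t$, $t\in J$, be the basis dual to $x_t$, $t\in J$, in their span. For $t\in J_0$, the vector $v_t$ is orthogonal to every other $x_i$ with $i\in J$. Hence
\[
1/a_t=\min\{v^\top H_{S(t)}v:x_t^\top v=1\}\le\delta^{-2}v_t^\top(I_p+W)v_t .
\]
The matrix $V=\sum_{t\in J}v_tv_t^\top$ is the pseudo-inverse of $x_J^\top x_J$. It has rank at most $3b$ and norm at most $p^{1/4}$, and at most $p^{1/4}$ of its eigenvalues exceed 4. Therefore
\[
\sum_{t\in J_0}\delta^2/a_t\le\tr V+\tr(WV)\le12b+p^{1/2}+32b+p^{3/4}\le45b.\qedhere
\]
\end{proof}

The last lemma says that, up to a factor $C^p$, the posterior is as spread out as a Gaussian law of scale $\rho_S$.

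\begin{lemma}\label{spread}
Let $\phi$ have the law $\gamma$ conditioned on a cell of $S$, and let $(E_\delta)_{\delta>0}$ be an increasing family of Borel sets. Then
\[
P(\phi\in E_{\rho_S(\phi)})\le C^p\sup_{\delta>0,\ \phi'\in\mathbb R^p}P(\phi'+\delta Z\in E_\delta).
\]
\end{lemma}

\begin{proof}
Let $f_\delta$ be the density of $\delta Z$. Fix $\phi$ in the cell $\mathcal P$, write $\rho=\rho_S(\phi)$, and let
$\mathcal K=\{v:|x_i^\top v|\le|m_i(\phi)|/2\text{ for all }i\in S\}$.
Since $-\log P(|Z_1|\le t/4)\le Cg(t)$ for all $t>0$, (F2) gives $P(\rho Z/\sqrt2\in\mathcal K)\ge e^{-Cb}$. By the symmetry of $\mathcal K$ and $\rho\le1$,
\begin{align*}
\int_{\mathcal K}f_1(\phi+v)f_\rho(v)\,dv
&\ge f_1(\phi)\int_{\mathcal K}e^{-\|v\|^2/2}f_\rho(v)\,dv\\
&\ge2^{-p/2}f_1(\phi)P(\rho Z/\sqrt2\in\mathcal K)\ge C^{-p}f_1(\phi).
\end{align*}
If $v\in\mathcal K$, then $\phi'=\phi+v\in\mathcal P$, and $\delta(\phi')=2\rho_S(\phi')$ lies in $[\rho,3\rho]$ by the scaling property. Thus $f_\rho\le3^pf_{\delta(\phi')}$ and $E_\rho\subset E_{\delta(\phi')}$. Integrating over $\phi$ and changing the order of integration,
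\[
\int_{\mathcal P}1\{\phi\in E_{\rho_S(\phi)}\}f_1(\phi)\,d\phi
\le(3C)^p\int_{\mathcal P}f_1(\phi')\int_{E_{\delta(\phi')}}f_{\delta(\phi')}(\phi-\phi')\,d\phi\,d\phi'.
\]
Divide by $\gamma(\mathcal P)$.
\end{proof}

\subsection*{B. Proof of Theorem \ref{lower}}

Let $N_r=\sum_jn_{jr}$. From \eqref{Lambda}, for $t\ge1$,
\begin{equation}\label{Gprop}
\kappa N_r/p\le G_r(\kappa)\le e^{\kappa N_r/p}-1,\qquad
G_r(t\kappa)\ge tG_r(\kappa),\qquad\Lambda_{t\kappa}-1\ge t(\Lambda_\kappa-1).
\end{equation}
If $N>p^{2A+1}$, both conclusions hold for any $\kappa\ge1$, because $Q\le d^{-2}\le p^{2A}$. So assume $N\le p^{2A+1}$.

\medskip\noindent{\bf Step 1: reduction to blocks of $b$ labels.}
Call a round large if $N_r\ge b/2$. In a large round, keep the sites with $n_{jr}\ge b/2$. Pack the other active sites into at most $2N_r/b+1\le4N_r/b$ groups of total budget at most $b$, and treat each group as one site. Replace each maximal run of the remaining rounds by one round, with a single site that carries out the whole run. Omit empty rounds.

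Round every budget up to a multiple of $b$. A site uses up any unspent budget on dummy subjects, drawn from the same model, and ignores their labels. There are now at most $p^{2A+3}$ subjects, none is labelled twice, and $\hat\theta$ is unchanged. The new procedure has $R'$ rounds, and each active site $j$ in round $r$ labels exactly $\nu_{jr}\ge1$ blocks of $b$ subjects.

For a constant $C_2$ to be chosen in Step 2, put $\Gamma_r=\sum_j\nu_{jr}e^{C_2\nu_{jr}}\ge1$. We claim that, for every constant $C_3\ge1$, there are constants $\kappa$ and $C$ with
\begin{equation}\label{merge}
\prod_{r=1}^{R'}(C_3\Gamma_r)\le C\Lambda_\kappa .
\end{equation}
Indeed, $\nu e^{C_2\nu}\le e^{(C_2+1)\nu}-1$, and $\lceil n/b\rceil\le2n/b$ if $n\ge b/2$. So a large round has $\Gamma\le G_r(\kappa)$ for large $\kappa$, and by \eqref{Gprop} any constant factor is absorbed by increasing $\kappa$. A merged run has
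$\Gamma\le\exp\{(C_2+1)(1+\sum N_r/b)\}\le C\prod(1+\kappa N_r/p)$,
where the sum and product are over the run, because each $N_r<b/2$. The constant factor of every run except possibly the last can be charged to the large round that follows it. This proves \eqref{merge}.

\medskip\noindent{\bf Step 2: what one site can achieve.}
Draw $\phi\sim\gamma$ and set $\beta=B\phi/\sqrt p$, so that $\theta=\phi/\|\phi\|$. With probability $1-o(1)$ we have $\sqrt p/2\le\|\phi\|\le2\sqrt p$, and then $\beta$ is an allowed parameter. Hence
\begin{equation}\label{cover}
P(\phi\in\mathcal C)\ge\tfrac12-o(1),\qquad
\mathcal C=\big\{\phi:\|\phi\|\le2\sqrt p,\ \big\|\phi/\|\phi\|-\hat\theta\big\|\le d\big\}.
\end{equation}
Write $Y_i=\sign(m_i)$, where $m_i=z_i+\xi_i/B$, $z_i=x_i^\top\phi$, and the $\xi_i$ are independent standard logistic variables.

In Steps 2--4 we condition on the seed, on all the $\xi_i$, and on the covariates, which we may take to be regular by Lemma~\ref{regular}. Given a history of labels on a set $S$, as seen by one site or by all of them, $\phi$ then has the law $\gamma$ conditioned on a cell of $S$. Let $S_r$ be the set labelled in rounds $1,\dots,r$, and write $\rho_r=\rho_{S_r}(\phi)$, with $\rho_0=1$.

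Consider a site with $\nu$ blocks in round $r$, and condition on the earlier rounds. Let $J$ be a fixed set of $k=\lceil b/2\rceil$ subjects. At least $k/2$ singular values of $x_J$ are at least $1/2$. Projecting on the corresponding directions and using (F3), we get $P(\|x_JZ-v\|\le s\sqrt k)\le(5s)^{b/4}$ for all $v$ and $s\le1/5$. Lemma~\ref{spread}, with $E_\delta=\{\max_{i\in J}|m_i|\le s\delta\}$, gives
\[
P\Big(\max_{i\in J}|m_i|\le s\rho_{r-1}\Big)\le C^p(5s)^{b/4}.
\]
The site has at most $2^{\nu b}$ possible sequences of labels, and each yields at most $2^{\nu b}$ subsets $J$. Choose $s=e^{-C_1\nu}$ with $C_1$ large. A union bound shows that, with probability at least $1-e^{-p}$, at most $b/2$ of the subjects it labels have $|m_i|\le e^{-C_1\nu}\rho_{r-1}$. Let $\Omega$ be the event that this holds for all sites and rounds. Then $P(\Omega^c)\le Ne^{-p}$.

Set $C_2=C_1+1$ and, for this site, $\delta=e^{-C_2\nu}\rho_{r-1}$. On $\Omega$, the sum of $\min(1,\delta^2/m_i^2)$ over its new subjects is at most $b/2+\nu be^{-2\nu}\le b$. By \eqref{g}, the sum over $S_{r-1}$ is also at most $b$. Thus, on $\Omega$, Lemma~\ref{block} applies to each block of this site, with $S$ the set whose labels the site knows when the block begins.

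\medskip\noindent{\bf Step 3: adding the sites.}
Fix one such block. We now use $t$ for a position in the block and for the random subject labelled there. Define $a_t$ as in Lemma~\ref{block}, and let $q_t^2=E\min(\delta^2/a_t,45b)$. Then
\[
\sum_tq_t^2\le45b+45b^2P(\Omega^c)\le49b,\qquad\text{so}\qquad\sum_tq_t\le7b.
\]
Condition on what the site knows just before label $t$; this fixes the subject. Apply Lemma~\ref{anti} with $S'=S_{r-1}$, $L=45b$, and $\ell_t$ equal to either $m_t$ or $z_t$. On $\Omega$ we have $\delta^2\le45ba_t$. Averaging and using Jensen's inequality, we get $P(|\ell_t|\le s\delta,\Omega)\le4sq_t$. Summing over the blocks and sites of round $r$ gives
\[
\sum_{t\text{ in round }r}P(|\ell_t|\le s\rho_{r-1},\ \Omega)\le28b\Gamma_rs\qquad(s>0).
\]
Consequently, for every decreasing function $h\ge0$,
\begin{equation}\label{key}
E\Big\{1_\Omega\sum_{t\text{ in round }r}h\Big(\frac{|\ell_t|}{\rho_{r-1}}\Big)\Big\}\le28b\Gamma_r\int_0^\infty h .
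\end{equation}

\medskip\noindent{\bf Step 4: multiplying the rounds.}
Let $\lambda\ge4$. By \eqref{g}, the sum of $g(\lambda|m_i|/\rho_{r-1})$ over $S_{r-1}$ is at most $b/2$. So $\rho_r<\rho_{r-1}/\lambda$ requires the sum over round $r$ to exceed $b/2$. By \eqref{key} and Markov's inequality,
\[
P(\rho_r<\rho_{r-1}/\lambda,\ \Omega)\le168\Gamma_r/\lambda .
\]
It follows that $1_\Omega\log_+\{\rho_{r-1}/(168\Gamma_r\rho_r)\}$ has mean at most 1. With probability at least $0.9$, these variables sum to at most $10R'$. Hence there is an event $\Omega'\subset\Omega$, of probability at least $0.9-o(1)$, on which
\begin{equation}\label{Lr}
1/\rho_r\le L_r:=e^{10R'}\prod_{l\le r}(168\Gamma_l),\qquad r=0,\dots,R'.
\end{equation}
By \eqref{merge}, we can fix $\kappa$ so that $L_{R'}\le C\Lambda_\kappa$.

The set $\mathcal C$ lies within distance $2d\sqrt p$ of the line spanned by $\hat\theta$. For a given $\hat\theta$, (F3) yields
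\begin{equation}\label{tube}
P(\phi'+\delta Z\in\mathcal C)\le(4d/\delta)^{p-1}\qquad\text{for all }\phi'\text{ and }\delta>0.
\end{equation}
Apply Lemma~\ref{spread} to the final cell, with $E_\delta=\mathcal C$ for $\delta\ge C_4d$ and $E_\delta$ empty otherwise. For large $C_4$, it gives $P(\phi\in\mathcal C,\ \rho_{R'}\ge C_4d)\le e^{-p}$. All these bounds are uniform in the conditioning. Comparing with \eqref{cover} and \eqref{Lr}, we conclude that $1/L_{R'}<C_4d$, and so
\begin{equation}\label{first}
\Lambda_\kappa\ge c/d .
\end{equation}

\medskip\noindent{\bf Step 5: the effect of noise.}
Let $B<\infty$, and let $\Sigma=\sum_te^{-B|z_t|}$, summed over the subjects labelled by the original procedure. Use \eqref{key} with $\ell_t=z_t$ and $h(s)=e^{-Bs/L_{r-1}}$. With \eqref{Lr}, this gives
\[
E(1_{\Omega'}\Sigma)\le\sum_r28b\Gamma_rL_{r-1}/B\le bL_{R'}/B .
\]
Thus $\Sigma\le\Sigma_0:=\min(N,Cp\Lambda_\kappa/B)$ with probability at least $0.8-o(1)$.

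We no longer condition on the $\xi_i$. The posterior of $\phi$ has density $\pi=\mathcal L/\int\mathcal L\,d\gamma$ with respect to $\gamma$, where $\mathcal L(\phi)=\prod_t\mu(BY_tx_t^\top\phi)$. Let $0<\delta\le1/B$ be a constant. Since $|(\log\mu)''(u)|\le e^{-|u|}$, Taylor's formula gives
\[
E_Z\log\mathcal L(\phi+\delta Z)\ge\log\mathcal L(\phi)-C\delta^2B^2\Sigma .
\]
If $\|\phi\|\le2\sqrt p$, the Kullback--Leibler divergence of $N(\phi,\delta^2I_p)$ from $\gamma$ is at most $p\log(1/\delta)+2p$. By Jensen's inequality, $\log\int\mathcal L\,d\gamma$ is at least $E_Z\log\mathcal L(\phi+\delta Z)$ minus this divergence. So, at the true $\phi$,
\[
\log\pi(\phi)\le p\log(1/\delta)+2p+C\delta^2B^2\Sigma .
\]
Take $\delta=C_5d$, and suppose that $\delta\le1/B$ and $\delta^2B^2\Sigma_0\le p$. Then, by \eqref{tube},
\[
P(\phi\in\mathcal C,\ \Sigma\le\Sigma_0)\le P\{\phi\in\mathcal C,\ \pi(\phi)\le(C/\delta)^p\}\le(C/\delta)^p(4d)^{p-1}.
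\]
For large $C_5$ this is $o(1)$, because $d\ge p^{-A}$, and that contradicts \eqref{cover}. Hence, if $C_5Bd\le1$, we have $\Sigma_0>p/(C_5Bd)^2$, and so
\begin{equation}\label{second}
\Lambda_\kappa\ge c/(Bd^2),\qquad N\ge cp/(Bd)^2 .
\end{equation}

For small $d_0$, \eqref{first} gives $\Lambda_\kappa\ge2$, and then $N\ge cp$ by \eqref{Gprop}. Therefore \eqref{second} also holds when $C_5Bd>1$, including $B=\infty$. We have shown that $\Lambda_\kappa\ge\max(2,cQ)$. By the last inequality in \eqref{Gprop}, multiplying $\kappa$ by a constant gives both assertions of the theorem.\qed

\subsection*{C. Proofs of the upper bounds and of Theorem \ref{minimax}}

\begin{proof}[Proof of Lemma \ref{fit}]
We use the local entropy method of \citet{LeCam}. Write $t=\|\beta\|$ and $f_{t,\theta}(X)=E(Y\mid X)=\tanh(tX^\top\theta/2)$. If $B=\infty$, read this as $\sign(X^\top\theta)$ and omit $t$. Let $\eta>0$ be a small constant and $u_1$ one of the centres. Take a maximal $\eta\varepsilon$-separated set of unit vectors $\theta'$ with $\|\theta'-u_1\|\le w$, using the whole sphere if $w=1$. Take also a grid of at most $3/(\eta\varepsilon)$ values $t'\in[B/2,2B]$ with spacing at most $B\eta\varepsilon$. The estimator minimizes $\sum_i\{Y_i-f_{t',\theta'}(X_i)\}^2$ over these pairs.

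Fix a pair and one valid design with centre $u$. Put $r=\|\theta'-\theta\|\le2w$ and $\Delta=E(f_{t',\theta'}-f_{t,\theta})^2$. Write $\theta'=\theta\cos\psi+v\sin\psi$, with $\psi\in[0,\pi]$ and $v$ a unit vector orthogonal to $\theta$. The variable $z=X^\top\theta$ has variance in $[w^2,2w^2]$. Its covariance with $X^\top v$ is at most $w$ in absolute value, and the covariance matrix of the two has determinant at least $w^2$. Hence
\begin{equation}\label{reg}
X^\top\theta'=\lambda z+\tau\sin\psi\;Z_1,\qquad|\lambda-1|\le2r/w,\qquad\tfrac12\le\tau^2\le1,
\end{equation}
with $Z_1$ standard normal and independent of $z$.

We first bound $\Delta$ from below. Suppose $\psi\le\pi/2$, and let $h=\max(r,1/B)\le2w$. The event $|z|\le h$ has probability at least $ch/w$. Given such a $z$, the variable $X^\top\theta'$ is normal, with mean at most $5h$ in absolute value and standard deviation in $[r/2,r]$. If $Br\ge1$, it exceeds $r$ and falls below $-r$ with probability at least $c$ each. If $Br<1$, then $\tanh(t'\cdot/2)$ has slope at least $cB$ within one standard deviation of the mean. In both cases, the conditional variance of $f_{t',\theta'}$ is at least $c\min(1,B^2r^2)$. Since $f_{t,\theta}$ is a function of $z$,
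\begin{equation}\label{far}
\Delta\ge c/\{wQ(r)\}.
\end{equation}
The case $\psi>\pi/2$ occurs only if $w=1$. Then $P(z>1,\ X^\top\theta'\le0)\ge c$, and \eqref{far} holds again.

Next, some pair has $r\le\eta\varepsilon$ and $|t'-t|\le B\eta\varepsilon$. For it, \eqref{reg} gives $t'X^\top\theta'=t(\lambda'z+\tau'Z_1)$, with $|\lambda'-1|\le C\eta\varepsilon/w\le1/2$ and $|\tau'|\le C\eta\varepsilon$. The function $F(s)=\tanh(ts/2)$ satisfies
\[
\int\{F(\lambda's)-F(s)\}^2ds\le\frac{C(\lambda'-1)^2}B,\qquad
\int\{F(s+y)-F(s)\}^2ds\le C\min(|y|,By^2).
\]
The densities of $z$ and $\lambda'z$ are at most $C/w$. Also $\varepsilon^2/(Bw^2)\le1/Q(\varepsilon)$, because $w\ge\max(\varepsilon,1/B)$. So this pair has
\begin{equation}\label{near}
\Delta\le C\eta/\{wQ(\varepsilon)\}.
\end{equation}

Put $I_0=k/\{wQ(\varepsilon)\}\ge C_0p$. For one observation, the excess loss $(Y-f_{t',\theta'})^2-(Y-f_{t,\theta})^2$ is bounded by 4 in absolute value, and has mean $\Delta$ and variance at most $16\Delta$. By \eqref{far} and Bernstein's inequality, a pair with $2^l\varepsilon<r\le2^{l+1}\varepsilon$, $l\ge0$, has total excess loss at least $c'2^lI_0$, except with probability $\exp(-c2^lI_0)$. Here $c'$ does not depend on $\eta$, and there are at most $(C2^l/\eta)^p\cdot3/(\eta\varepsilon)$ such pairs. For small $\eta$, the pair in \eqref{near} has total excess loss below $c'I_0$, except with probability $e^{-cI_0}$. For large $C_0$, these probabilities sum to at most $e^{-p}$.
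\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $h=\log\{1+(Q^{1/R}-1)/M\}$. By concavity of the logarithm,
\begin{equation}\label{Rh}
(\log Q)/M\le Rh\le\log Q .
\end{equation}
For $R=\lfloor\log Q\rfloor$ we have $Q^{1/R}\le e^2$, so $Rh\le7(\log Q)/M$. Thus the initial reduction of $R$ increases $\Psi$ by at most a factor of 7, and we may assume $R\le\log Q$. Then $Mh\ge1$ and $Mn\ge Lp$. For large $L$, we have $\ell_2\ge1$, $4^{\ell_1}\ge e^h/4$ and $4^{\ell_2}\ge LMh/(8C_0)$. Since $Q^{1/R}\ge2$,
\begin{equation}\label{gain}
4^{\ell_1+\ell_2}\ge2Mhe^h\ge2M(e^h-1)\ge Q^{1/R}.
\end{equation}
Each round uses at most $n$ labels per site, apart from the extra labels of the last round. This gives the bound on $T$.

Every fit uses fresh subjects, so its observations are independent given the centres. Suppose that all earlier fits have succeeded, so that the designs are valid. We have $Q(\varepsilon)=1/\varepsilon$ for $\varepsilon\ge w_0$. The sample size condition of Lemma~\ref{fit} therefore holds in Step 1 of the procedure, with $\varepsilon=w/4$. It also holds in Step 3 before the last round, because $Mn/2\ge C_0p4^{\ell_2}$.

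In the last round, $w'=\max\{w_0,\,4^{-\ell_1-(R-1)(\ell_1+\ell_2)}\}$, and we need $C_0pw'Q$ observations. If $w'>w_0$, then $w'Q\le4^{\ell_2}$ by \eqref{gain}, so $Mn/2$ observations suffice. If $w'=w_0$, then $w'Q\le4\max\{1,(Bd)^{-2}\}$, and the observations of Step 2 suffice as well.

By \eqref{Rh}, $T\le Cp/d^2$. Every acceptance rate is at least $d$. By (A2) and a binomial tail bound, a given site exhausts its pool with probability at most $e^{-p/4}$. The numbers of sites and fits are polynomial in $p$, so the total probability of failure is at most $e^{-p/5}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{minimax}]
The upper bound is Theorem~\ref{upper}. The function $x\mapsto\log\{1+M(e^x-1)\}$ is increasing and concave on $[0,\infty)$. Theorem~\ref{lower} and Jensen's inequality give
\[
Q\le\Lambda_\kappa\le\big\{1+M\big(e^{\kappa T/(pR)}-1\big)\big\}^R,\qquad
\frac p{B^2d^2}\le\kappa N\le\kappa MT .
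\]
So each term of $\Psi$ is at most $\kappa T$. If $M\le p$, then $\Psi\ge\log Q$ by \eqref{Rh}. For $R=1$, note that $T^*\ge1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{synth}]
The sites share a uniformly random orthonormal basis $v_1,\dots,v_p$ and an independent standard normal vector $Z$. Put $s=|Z^\top\theta|$ and $\theta_k=\sqrt p\,v_k^\top\theta$, so that $E\theta_k^4\le3$. For large $L=L(\alpha)$, with probability at least $1-\alpha$,
\[
1/L\le s\le L,\qquad\frac1p\sum_k\theta_k^2\,1\{|\theta_k|>L/d\}\le\frac{d^2}{16}.
\]
Each site first asks for the label $y$ of $Z$. The label of $\sqrt p\,v_k-tyZ$ is then $\sign(\theta_k/s-t)$. By bisection, $C_\alpha\log(1/d)$ queries determine $\theta_k/s$, truncated to $[-L^2/d,L^2/d]$, to within $d/(4L)$. Call the result $t_k$. Each site treats at most $\lceil p/M\rceil$ indices. The vector $v=p^{-1/2}\sum_kt_kv_k$ satisfies $\|sv-\theta\|\le d/2$, so $\hat\theta=v/\|v\|$ is within $d$ of $\theta$.
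\end{proof}

\end{document}
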